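# Polynomial penalties suffice for kernel-based potential mean-field games in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakano's method for mean-field planning replaces the terminal constraint by a squared maximum mean discrepancy (MMD) of weight $\lambda$. In high dimension it uses a Gaussian kernel with bandwidth parameter of order $1/d$. We study how $\lambda$ must grow with $d$ when the control energy and the congestion cost are both of order $d$. For smooth strongly log-concave initial and target laws whose scores are networks of bounded depth and norm, a weight polynomial in $d$ achieves any fixed error per coordinate. For a deterministic initial state, no network structure is needed and we find the sharp rate: $\lambda=d^p$ gives an error of order $p^{-2}$ per coordinate. For Gaussian-smoothed targets the rate is $\exp(-\Theta(\sqrt p))$, and $\lambda=\exp(O(\log^3d))$ recovers the Schrödinger bridge in total variation. No kernel bounded by one improves either rate.

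## 1 Introduction

A potential mean-field planning problem steers a population from $\mu_0$ to a target $\mu$ at minimal kinetic and congestion cost. Nakano [19], extending [18], relaxes it to

$$
\inf_u\ \frac12\mathbb E\int_0^1|u(t,X_t)|^2dt+c\int_0^1\mathcal R[\mathcal L(X_t)]\,dt+\lambda\,\gamma_K(\mathcal L(X_1),\mu)^2, \tag{1.1}
$$

where $dX_t=u\,dt+dB_t$, $X_0\sim\mu_0$, $\mathcal R$ is a kernel interaction energy and $\gamma_K$ is the MMD. Every term can be estimated from simulated paths, and [19] reports experiments up to $d=100$.

The theory in [19] concerns fixed data. It shows that the value of (1.1) tends to the constrained value as $\lambda\to\infty$, and that the terminal MMD is $O(\lambda^{-1/2})$. This leaves open whether the curse of dimensionality has simply moved into $\lambda$. The danger is real: for some initial laws the penalty must be exponential in $d$, even with a Gaussian target (Remark 4.5). We show that polynomial penalties suffice for broad classes of data.

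With $\lambda=d^p$, the penalty enforces moments up to an order proportional to $p$. A law with the correct low-order moments can be singular to $\mu$ and far from it in Wasserstein distance. We must prove that no such law is appreciably cheaper to reach.

**Relation to existing work.** Ma, Tan and Xu [17] obtain $O(1/\lambda)$ rates for penalties that dominate the pointwise difference of densities, which the Gaussian MMD does not. Boutayeb and Missaoui [4] obtain such rates for a Sinkhorn penalty under a source condition on the multiplier. Neither work provides bounds uniform in $d$. That kernels at this scale mainly detect low-order moments is familiar from two-sample testing [21].

We build on the heat-flow method of Bizeul and Klartag [3] for dimension-free polynomial approximation, which uses identities of Klartag and Putterman [14]. A version under curvature bounds is in [15, Theorem 40]. Lemma 3.1 adapts that method, and Theorem 3.2 supplies the higher-order estimates needed for sharp rates. Low-degree score approximation was used for Gaussian mixtures in [9].

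We also borrow the MMSE representation of entropy [10], the link between $L^{2+\delta}$ density of polynomials and moment determinacy [2], and Hessian bounds for entropic potentials [6]. Propagating approximability through Langevin dynamics is inspired by Jekel's work on matrix models [12]. The lower bounds use the hidden-direction idea of [8].

**Scope.** Our results concern minimizers and near-minimizers. We do not analyse training or time discretization. For two diffuse marginals the exponent is not explicit, and we do not know whether the network hypothesis can be removed.

**Contributions.**

(i) A polynomial penalty achieves any fixed error per coordinate for two diffuse marginals, with congestion weight up to order $d$ and any fixed positive noise level (Theorem 4.1).

(ii) For a point source, the setting of the bridge experiments in [19], we obtain explicit rates. They cover all smooth strongly log-concave targets (Theorem 4.2 and Corollary 4.3).

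(iii) These rates are optimal over all bounded kernels, normalized so that $K(x,x)\le1$ (Theorem 4.4).

Section 2 passes from MMD to moments. Section 3 identifies quantities controlled by low-order moments. Section 4 states the results for the game, and Section 5 contains the proofs.

**Notation.** We write $\mathsf g_s=\mathcal N(0,sI)$ and $S_sf=f*\mathsf g_s$. The space of polynomials of degree at most $k$ is $\mathcal P_k$. Tensors carry the Hilbert–Schmidt norm. Relative entropy, differential entropy and Fisher information are $H$, $h$ and $\mathcal I$. For the law $\pi$ of a pair $(X,Y)$, $I(\pi)$ is the mutual information and

$$\operatorname{cov}(\pi)=\mathbb E\,(X-\mathbb EX)\cdot(Y-\mathbb EY).$$

For a random vector, $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. We fix $L\ge1$. Unless stated otherwise, $C$ and $d_0$ depend only on $L$ and may change between occurrences.

## 2 Gaussian kernels and moment matching

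### 2.1 Assumptions

Set $\gamma_K(\nu,\mu)^2=\iint K\,d(\nu-\mu)^{\otimes2}$ and $\mathcal R[\nu]=\frac12\iint W\,d\nu^{\otimes 2}$.

**(A)** $K(x,y)=e^{-\alpha|x-y|^2}$ and $W(x,y)=e^{-\alpha'|x-y|^2}$, with $\alpha d,\alpha'd\in[1/L,L]$, and $0\le c\le Ld$.

**(B)** $\mu=e^{-V}dx$, with $V\in C^2$, $\|\nabla^2V\|_{\rm op}\le L$ and $\int|x|^2d\mu\le Ld$. Every probability measure proportional to $e^{y\cdot x-t|x|^2/2}\mu(dx)$, with $y\in\mathbb R^d$ and $t\ge0$, has Poincaré constant at most $L$.

A *network of size $\Lambda$* is a composition of at most $\Lambda$ maps between Euclidean spaces of dimension at most $\Lambda d$. Each map is $\Lambda$-Lipschitz, and is either affine or of the form $z\mapsto(\phi_i(z_i))_i$.

**(C)** $\mu_0=e^{-U}dx$ and $\mu=e^{-V}dx$ have second moments at most $Ld$. The potentials are $C^2$, with $L^{-1}I\preceq\nabla^2U,\nabla^2V\preceq LI$. Both $\nabla U$ and $\nabla V$ are networks of size $L$.

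**Example 2.1.** By the Brascamp–Lieb inequality, the Poincaré condition in (B) holds if $\nabla^2V\succeq L^{-1}I$. Thus (C) implies (B). The condition survives products, rotations and, with a larger constant, bounded perturbations of $V$ [1]. In particular, (B) allows products of bimodal laws.

Condition (C) covers strongly convex potentials $\frac12x\cdot Ax+\sum_jv_j(a_j\cdot x)$ with $O(d)$ terms and a minimizer of norm $O(\sqrt d)$, provided the $v_j''$ and the operator norms of $A$ and $\sum_j a_ja_j^{\mathsf T}$ are bounded. These include logistic regression posteriors, gradient models on bounded-degree graphs and rotated products. The two marginals need not share a basis or a graph.

### 2.2 From MMD to moments

**Definition 2.2.** For $k\ge1$, a probability measure $\nu$ is a *$k$-match* of $\mu$ if

$$\Big|\int q^2\,d(\nu-\mu)\Big|\le d^{-4}\int q^2d\mu\qquad(q\in\mathcal P_k).$$

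By polarization, this gives $|\int qr\,d(\nu-\mu)|\le d^{-4}\|q\|_{L^2(\mu)}\|r\|_{L^2(\mu)}$ for $q,r\in\mathcal P_k$.

**Proposition 2.3.** *Assume (A) and (B). There is $A_1=A_1(L)$ such that, for $d\ge d_0$ and $1\le k\le\sqrt d$, some function $w:\mathbb R^d\to[0,1]$ has the following property. If $\gamma_K(\nu,\mu)\le d^{-A_1k}$, then $\eta:=1-\int w\,d\nu\le d^{-14}$, and $w\nu+\eta\mu$ is a $k$-match of $\mu$.*

## 3 Quantities controlled by low-order moments

### 3.1 Polynomial approximation and entropy

Let $X\sim\mu$, $Y_s=X+B_s$ and $\mathcal L(Y_s)=e^{-V_s}dx$. Write $\|\cdot\|_{(s)}$ and $\operatorname{dist}_s$ for the norm and distance in $L^2(e^{-V_s}dx)$. For $t>s\ge0$ put

$$E_{s,t}f(y)=\mathbb E[f(Y_s)\mid Y_t=y].$$

**Lemma 3.1.** *Under (B) there is $\theta=\theta(L)>0$ with the following property. If $f$ has polynomial growth and is orthogonal to $\mathcal P_k$ in $L^2(e^{-V_s}dx)$, then*

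$$\|E_{s,t}f\|_{(t)}^2\le\Big(\frac{1+s}{1+t}\Big)^{\theta k}\|f\|_{(s)}^2 .$$

**Theorem 3.2 (Approximation of every order).** *Assume (B). Let $g$ be smooth, with all derivatives of polynomial growth. For $s\ge0$ and $1\le j\le\theta k/2$,*

$$\operatorname{dist}_s(g,\mathcal P_k)\le\big(C(1+s)/k\big)^{j/2}\,\|\nabla^jg\|_{(s)} .$$

Call $\mu$ *smoothed* if $\mu=\rho*\mathsf g_a$ with $a\ge1/L$, where both $\mu$ and $\rho$ satisfy (B).

**Proposition 3.3.** *Assume (B), and let $\nu$ be a $k$-match of $\mu$ with $k\ge C$. Then*

$$h(\nu)-h(\mu)\le Cd/k^2+C/d.$$

*If $\mu$ is smoothed, then $h(\nu)-h(\mu)\le Cd\,e^{-\sqrt k/C}+C/d$.*

### 3.2 Networks and entropic transport

**Theorem 3.4 (Simultaneous approximation).** *Assume (C). Given $\Lambda$ and $\varepsilon>0$, there is $k=k(L,\Lambda,\varepsilon)$ with the following property. For every network $F(y,\xi)$ of size $\Lambda$, there is a polynomial map $R$ of degree at most $k$ such that*

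$$\int|F-R|^2\,d(\nu\otimes\mathsf g_1)\le\varepsilon d$$

*for all $k$-matches $\nu$ of $\mu$, including $\mu$ itself.*

For $\beta\in\mathbb R$, let $\pi_\beta$ be the unique maximizer of $\beta\operatorname{cov}(\pi)-I(\pi)$ over couplings of $\mu_0$ and $\mu$.

**Theorem 3.5 (Moment relaxation of entropic transport).** *Assume (C). Given $\beta_0,\varepsilon>0$, there are $k$ and $d_0$, depending only on $(L,\beta_0,\varepsilon)$, with the following property. If $d\ge d_0$, $|\beta|\le\beta_0$, and $\pi$ couples $\mu_0$ with a $k$-match of $\mu$, then*

$$\beta\operatorname{cov}(\pi)-I(\pi)\le\beta\operatorname{cov}(\pi_\beta)-I(\pi_\beta)+\varepsilon d .$$

## 4 The potential mean-field game and its convergence analysis

### 4.1 Formulation

Let $P$ be the law of Brownian motion on $[0,1]$ started from $\mu_0$. For path laws $Q$ with $Q_0=\mu_0$, define

$$J(Q)=H(Q|P)+c\int_0^1\mathcal R[Q_t]\,dt,\qquad J_\lambda(Q)=J(Q)+\lambda\gamma_K(Q_1,\mu)^2,$$

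$$H^*=\min_{Q_1=\mu}J(Q),\qquad H^*_\lambda=\min_Q J_\lambda(Q)\le H^* .$$

These are the values of the feedback control problems, by the entropy representation and Markov projection in [19, Section 4]. When $H^*<\infty$, compactness of entropy sublevel sets and strict convexity give unique minimizers $Q^*$ and $Q^\lambda$. Any fixed horizon and positive diffusion coefficient reduce to this normalization by scaling, after changing $L$ and multiplying $\lambda$ and $c$ by constants.

### 4.2 Upper bounds

**Theorem 4.1 (Two diffuse marginals).** *For every $L\ge1$ and $\varepsilon>0$ there are $p$ and $d_0$, depending only on $L$ and $\varepsilon$, such that under (A) and (C),*

$$0\le H^*-H^*_\lambda\le\varepsilon d\qquad\text{whenever } d\ge d_0\text{ and }\lambda\ge d^{\,p}.$$

**Theorem 4.2 (Rates for a point source).** *Assume (A), (B) and $\mu_0=\delta_0$. Let $d\ge d_0$ and $\lambda=d^{\,p}$, with $1\le p\le\sqrt d$. Then*

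$$H^*-H^*_\lambda\le Cd/p^2 .$$

*If $\mu$ is smoothed, then*

$$H^*-H^*_\lambda\le Cd\,e^{-\sqrt p/C}+C(1+c)/d .$$

**Corollary 4.3 (Path laws and finite samples).** *In both settings, $H(Q^*|Q^\lambda)\le H^*-H^*_\lambda$. Every $Q$ with $J_\lambda(Q)\le H^*_\lambda+\delta$ satisfies*

$$\|Q-Q^*\|_{\rm TV}\le\sqrt{\delta/2}+\sqrt{(H^*-H^*_\lambda)/2}.$$

*Replacing $\mu$ in the penalty by the empirical law of $N\ge d^2\lambda^2$ samples changes $J_\lambda$, uniformly in $Q$, by a quantity of mean at most $3/d$.*

Thus polynomially many target samples suffice in Theorem 4.1. For a point source, a smoothed target and $c=o(d)$, the choice $\lambda=\exp(C\log^3d)$ makes the total error tend to zero, both in value and in total variation on path space.

### 4.3 Lower bounds

**Theorem 4.4 (Optimality over all kernels).** *There are absolute constants $C,d_0$ with the following property. Let $d\ge d_0$, $1\le p\le\sqrt d$, $\lambda=d^{\,p}$, $c=0$ and $\mu_0=\delta_0$. Let $K$ be any continuous positive semidefinite kernel with $K(x,x)\le1$, possibly depending on $d$ and $p$.*

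*(i) Some target satisfying (B) with $L=2$ has $H^*_\lambda\le1/d$ and $H^*\ge d/(Cp^2)$.*

*(ii) Some smoothed target with $L=2$ has $H^*-H^*_\lambda\ge d\,e^{-C\sqrt p}-1/d$.*

*Both targets satisfy $\frac12I\preceq\nabla^2V\preceq2I$.*

Over smoothed targets, $\log\lambda$ of order $\log^3d$ is therefore necessary and sufficient for a vanishing value error.

**Remark 4.5.** Some hypothesis on $\mu_0$ is indispensable. Take $c=0$, $\mu=\mathsf g_2$ and any kernel as in Theorem 4.4. Let $\mu_0$ be the empirical law of $M=\lceil e^{d/20}\rceil$ standard Gaussian vectors. Since $\mathbb E\gamma_K(\mu_0*\mathsf g_1,\mu)^2\le1/M$, some realization has second moment at most $3d$ and $H^*_\lambda\le3$ for all $\lambda\le M$.

For a feasible law, put $v=\mathbb E|X_1-X_0|^2/d$. Since $h(X_1|X_0)\ge h(\mathsf g_2)-\log M$, we have $v\ge2M^{-2/d}\ge1.7$ for large $d$. The cost is then at least $\frac d2(v-1-\log v)\ge d/20$.

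## 5 Proofs

### 5.1 Proof of Proposition 2.3

Let $|q|_1$ be the sum of the absolute values of the coefficients of $q$. This norm is submultiplicative.

*Step 1: coefficients.* We claim that

$$|q|_1\le d^{3k}\|q\|_{L^2(\mu)}\qquad(q\in\mathcal P_k). \tag{5.1}$$

Since $\int\nabla V\,d\mu=0$, we have $|\nabla V(x)|\le C(\sqrt d+|x|)$. The ball $|x|^2\le2Ld$ has mass at least $1/2$. On it, $|V(x+\zeta/d)-V(x)|\le C$ for all $\zeta\in[-1,1]^d$.

Averaging over $x$ and $\zeta$ gives a point $x$ in this ball for which $\tilde q(\zeta)=q(x+\zeta/d)$ has norm at most $C\|q\|_{L^2(\mu)}$ under the uniform law on the cube. Expand $\tilde q$ in at most $(d+1)^k$ orthonormal Legendre products, each with $|\cdot|_1\le5^k$. Substituting back gives

$$|q|_1\le C\big(5(d+1)\,d\,(1+|x|)\big)^k\|q\|_{L^2(\mu)},$$

which proves (5.1) for large $d$.

*Step 2: the cutoff.* Put $z(x)=\alpha(|x|^2-\int|y|^2d\mu)\ge-L^2$. Let $n=A_0k$, where $A_0=A_0(L)\ge68$ is even, and define

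$$w=e^{-z}\sum_{j<n}\frac{z^j}{j!},\qquad\text{so that}\qquad 1-w=\int_0^z\frac{e^{-t}t^{n-1}}{(n-1)!}\,dt .$$

Then $0\le1-w\le e^{L^2}z^n/n!$. Also $1-w\le1$ for $z\ge0$, and for $z<0$ once $A_0$ is large.

The Poincaré inequality implies $\|f-\int f\,d\mu\|_{L^a(\mu)}\le Ca\|\nabla f\|_{L^a(\mu)}$ for $a\ge2$. Hence $\||x|\|_{L^a(\mu)}\le C(\sqrt d+a)$ and $\|z\|_{L^{2n}(\mu)}\le Cn/\sqrt d$. For large $d$ and multi-indices $|\mathbf j|\le2k$,

$$\|1-w\|_{L^2(\mu)}\le(C/\sqrt d)^n\le d^{-17k},\qquad\|x^{\mathbf j}\|_{L^2(\mu)}\le d^{2k}.$$

*Step 3: the kernel.* Expanding $e^{2\alpha x\cdot y}$ shows that $x^{\mathbf i}e^{-\alpha|x|^2}$ has squared norm $\mathbf i!/(2\alpha)^{|\mathbf i|}$ in the reproducing kernel space of $K$. The function $wx^{\mathbf j}$ is $e^{-\alpha|x|^2}$ times a polynomial of degree at most $2n+2k$ with $|\cdot|_1\le C$. Its kernel norm is therefore at most $Cd^{2n+2k}$.

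With $A_1=2A_0+18$, we obtain

$$\Big|\int x^{\mathbf j}w\,d\nu-\int x^{\mathbf j}d\mu\Big|\le Cd^{-16k}+d^{-15k}\le d^{-14k}.$$

In particular $\eta\le d^{-14k}$. Up to order $2k$, the moments of $w\nu+\eta\mu$ are within $2d^{-12k}$ of those of $\mu$. Now apply (5.1). ∎

### 5.2 Proofs of Lemma 3.1 and Theorem 3.2

The law of $X$ given $Y_s=y$ is one of the tilts in (B). For $s\le1/(2L)$ it is also $(1/s-L)$-strongly log-concave. Its Poincaré constant is thus at most $\min(L,2L^2s)$.

Given $Y_{s+\tau}=y$, the variable $Y_s$ equals $(\tau X+sy)/(s+\tau)$ plus an independent Gaussian of variance $s\tau/(s+\tau)$. Consequently,

$$\mathcal L(Y_s\mid Y_{s+\tau}=y)\ \text{ has Poincaré constant at most }2L^2\tau. \tag{5.2}$$

We also have

$$\nabla^2V_s=\frac Is-\frac{\operatorname{Cov}(X|Y_s)}{s^2}=\mathbb E[\nabla^2V(X)|Y_s]-\operatorname{Cov}(\nabla V(X)|Y_s).$$

This matrix is bounded below by $1/s-L/s^2$, and by $-2L$ when $s\le1/(2L)$. So, for some $\ell=\ell(L)$,

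$$\kappa(s)I\preceq\nabla^2V_s\preceq LI,\qquad\kappa(s)=\frac1{1+s}-\frac\ell{(1+s)^2}. \tag{5.3}$$

*Proof of Lemma 3.1.* Assume $f\ne0$. For $t>s$, put $u=E_{s,t}f$, $N(t)=\|u\|_{(t)}^2>0$ and $D(t)=\|\nabla u\|_{(t)}^2$. Conditional moments grow polynomially in the conditioning point, locally uniformly in $t$. So do $u$, $V_t$ and their derivatives, which justifies the integrations by parts below.

From $\partial_tu=\frac12\Delta u-\nabla V_t\cdot\nabla u$ we obtain, as in [14],

$$N'=-D,\qquad D'=-\|\nabla^2u\|_{(t)}^2-2\int\nabla u\cdot\nabla^2V_t\nabla u\;e^{-V_t}. \tag{5.4}$$

Bochner's formula and Cauchy–Schwarz give

$$\|\nabla^2u\|_{(t)}^2+\int\nabla u\cdot\nabla^2V_t\nabla u\;e^{-V_t}=\|\Delta u-\nabla V_t\cdot\nabla u\|_{(t)}^2\ge D^2/N .$$

Hence $(D/N)'\le-\kappa D/N$. The function $A(t)=(1+t)e^{\ell/(1+t)}D/N$ is therefore nonincreasing.

Next let $G=S_{t-s}u$. Subtract a polynomial in $\mathcal P_k$ so that all derivatives of order at most $k$ have mean zero under $e^{-V_s}dx$. Iterating the Poincaré inequality gives

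$$\operatorname{dist}_s(G,\mathcal P_k)^2\le(L+s)^{k+1}\|\nabla^{k+1}G\|_{(s)}^2.$$

Bessel's inequality for Hermite polynomials gives

$$|\nabla^jS_\tau u|^2\le j!\,\tau^{-j}S_\tau(u^2). \tag{5.5}$$

Since $N(t)=\int fG\,e^{-V_s}\le\|f\|_{(s)}\operatorname{dist}_s(G,\mathcal P_k)$, it follows that $N(t)=O(t^{-k-1})$.

If $A(t_0)<k+1$ for some $t_0$, monotonicity would bound $N(t)$ below by a positive multiple of $t^{-A(t_0)}$ for large $t$, a contradiction. Thus $-N'/N\ge e^{-\ell}k/(1+t)$ for all $t>s$. Integrate, using $N\le\|f\|_{(s)}^2$, and set $\theta=e^{-\ell}$. ∎

*Proof of Theorem 3.2.* Let $\mathsf H_l^\tau(z)=\mathbb E(z+\mathrm iB_\tau)^{\otimes l}$ be the Hermite tensors, and set

$$G_\tau(x,y)=\sum_{l<j}\frac1{l!}\langle\nabla^lg(x),\mathsf H_l^\tau(y-x)\rangle,\qquad M_\tau=G_\tau(Y_s,Y_{s+\tau}).$$

Then $M$ is a martingale with $M_0=g(Y_s)$. Differentiation in $x$ telescopes:

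$$\nabla_xG_\tau=\frac1{(j-1)!}\nabla^jg(x)\big[\mathsf H^\tau_{j-1}(y-x),\,\cdot\,\big].$$

By (5.2) and Hermite orthogonality,

$$\|M_\tau-\mathbb E[M_\tau|Y_{s+\tau}]\|_2\le\delta(\tau):=\Big(\frac{2L^2\tau^j}{(j-1)!}\Big)^{1/2}\|\nabla^jg\|_{(s)} .$$

Let $f$ be $g$ minus its projection onto $\mathcal P_k$, and put $F_\tau=\mathbb E[f(Y_s)|Y_{s+\tau}]$. For $\tau<\tau'$, the Markov property gives $\mathbb E[F_\tau|Y_{s+\tau'}]=F_{\tau'}$. Therefore

$$\mathbb E[F_\tau M_\tau]-\mathbb E[F_{\tau'}M_{\tau'}]=\mathbb E[(F_\tau-F_{\tau'})M_{\tau'}]\le\|F_\tau\|_2\,\delta(\tau').$$

Set $b=2j/(\theta k)\le1$, $\tau_0=0$ and $\tau_i=2^i(1+s)b$ for $i\ge1$. Lemma 3.1 and the inequality $1+bx\ge(1+x)^b$ give $\|F_{\tau_i}\|_2\le2^{-ij}\|f\|_{(s)}$. Since $\|M_\tau\|_2=O(\tau^{(j-1)/2})$, we have $\mathbb E[F_{\tau_i}M_{\tau_i}]\to0$.

Summing over $i$ and using $\mathbb E[F_0M_0]=\|f\|_{(s)}^2$ yields

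$$\|f\|_{(s)}\le\sum_{i\ge0}2^{-ij}\delta(\tau_{i+1})\le4\cdot2^{j/2}\,\delta\big((1+s)b\big).$$

The bound $j^j/(j-1)!\le(2e)^j$ finishes the proof. ∎

### 5.3 Proof of Proposition 3.3

Let $m_s(y)=\mathbb E[X|Y_s=y]$, so that $\nabla V_s=(y-m_s)/s$. Put $e_k(s)=\operatorname{dist}_s(\nabla V_s,\mathcal P_k^d)$.

*Step 1: reduction to the score.* The best degree-$k$ polynomial estimator of $X$ from $Y_s$ has mean square error $\operatorname{mmse}_\mu(s)+s^2e_k(s)^2\le Ld$. For fixed $B_s$, its squared error is a sum of squares of polynomials of degree at most $k$ in $X$. Using the same estimator under $\nu$ gives

$$\operatorname{mmse}_\nu(s)\le\operatorname{mmse}_\mu(s)+s^2e_k(s)^2+Ld^{-3}.$$

De Bruijn's identity reads $\frac d{ds}h(\nu*\mathsf g_s)=\frac12\big(d/s-\operatorname{mmse}_\nu(s)/s^2\big)$. Also $h(\nu*\mathsf g_s)-h(\mu*\mathsf g_s)\to0$ as $s\to\infty$, since both laws have finite variance.

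Integrate from $\tau=d^{-2}$ to infinity. We have $h(\nu)\le h(\nu*\mathsf g_\tau)$, and $\mathcal I(\mu)=\int\Delta V\,d\mu\le Ld$ gives $h(\mu*\mathsf g_\tau)\le h(\mu)+Ld\tau/2$. Hence

$$h(\nu)-h(\mu)\le\frac12\int_0^\infty e_k(s)^2ds+\frac Cd. \tag{5.6}$$

*Step 2: small $s$.* Apply (5.4) to $u=\partial_iV_s=E_{0,s}\partial_iV$ and sum over $i$. Together with (5.3), this gives $\int_0^1\|\nabla^3V_s\|_{(s)}^2ds\le Cd$. Theorem 3.2 with $j=2$ yields $\int_0^1e_k^2\,ds\le Cd/k^2$.

*Step 3: large $s$.* Let $\varpi=\mathcal L(X|Y_s=y)$. For a symmetric $j$-tensor $T$, define the Appell polynomial

$$a_T(x)=\Big\langle T,\nabla_z^j\frac{e^{z\cdot x}}{\int e^{z\cdot x'}\varpi(dx')}\Big\rangle\Big|_{z=0}.$$

For $j\ge1$ it has mean zero, and $\partial_ia_T=j\,a_{T_i}$, where $T_i$ is obtained by fixing one index to be $i$. Iterating the Poincaré inequality gives $\|a_T\|_{L^2(\varpi)}\le L^{j/2}j!\,|T|$.

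Since $\langle T,\nabla^jm_{s,i}(y)\rangle=s^{-j}\int x_ia_T\,d\varpi$, we get $|\nabla^jm_{s,i}|\le s^{-j}L^{(j+1)/2}j!$. Theorem 3.2 now gives a constant $C_1=C_1(L)$ with

$$e_k(s)\le\frac{\sqrt d}{s}\Big(\frac{C_1j}{\sqrt k}\Big)^j\qquad(s\ge1/L,\ 1\le j\le\theta k/2). \tag{5.7}$$

The choice $j=2$ proves the first assertion.

If $\mu=\rho*\mathsf g_a$ is smoothed, then $e_k(s)$ for $\mu$ equals $e_k(a+s)$ for $\rho$. Apply (5.7) to $\rho$ with $j=\lfloor\sqrt k/(eC_1)\rfloor$, and insert the result in (5.6). ∎

### 5.4 Proof of Theorem 3.4

The measure $\bar\mu=\mu\otimes\mathsf g_1$ is log-concave and satisfies (B) in its own dimension. Here $E_{0,\tau}$ and $\|\cdot\|_a$ refer to $\bar\mu$. We use the polynomial moment inequality for log-concave measures [5]:

$$\|q\|_a\le(Ca)^k\|q\|_2\qquad(q\in\mathcal P_k,\ a\ge2). \tag{5.8}$$

Call a probability measure $\bar\nu$ *$k$-dominated* if $\int|q|^2d\bar\nu\le2\|q\|_2^2$ for all complex $q\in\mathcal P_k$. If $\nu$ is a $k$-match, then $\nu\otimes\mathsf g_1$ is $k$-dominated.

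*Step 1: one neuron.* Let $g$ be a real 1-Lipschitz function, and let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz. We claim that there are $k=k(L,\varepsilon)$ and $q,r\in\mathcal P_k$ such that

$$\|g-q\|_2\le\varepsilon,\qquad\|\phi(q)-r\|_{L^2(\bar\nu)}\le\varepsilon\quad\text{for every $k$-dominated }\bar\nu. \tag{5.9}$$

All parameters in this step depend only on $L$ and $\varepsilon$. By shifting, assume $\int g\,d\bar\mu=0$ and $\phi(0)=0$. From (5.2), for every Sobolev function $f$,

$$\|f-S_\tau E_{0,\tau}f\|_2\le C\sqrt\tau\,\|\nabla f\|_2. \tag{5.10}$$

Also $|\nabla E_{0,\tau}g|=\tau^{-1}|\operatorname{Cov}(g(X),X|Y_\tau)|\le C$. Fix $\tau$ small. Let $\tilde q$ be the projection of $E_{0,\tau}g$ onto $\mathcal P_{k_0}$ in $L^2(\bar\mu*\mathsf g_\tau)$, and put $q=S_\tau\tilde q$. For large $k_0$, Theorem 3.2 gives $\|g-q\|_2\le\varepsilon$. Moreover $\|q\|_2\le C$, and $\|\nabla q\|_2\le C/\sqrt\tau$ by (5.5).

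Cutting off $\phi$ continuously outside $[-T,T]$ changes $\phi(q)$ by at most $q^2/T$. For large $T$ this is small in $L^2(\bar\nu)$, by domination and (5.8). The resulting functions form a relatively compact subset of $C_0(\mathbb R)$. The functions $(t-z)^{-1}$, $z\notin\mathbb R$, span a dense subspace of that space. It therefore suffices to approximate $u=(q-z)^{-1}$, for fixed $z$, to any prescribed accuracy.

For a polynomial $r$ we have $|u-r|\le|\operatorname{Im}z|^{-1}|1-(q-z)r|$. The right side is the modulus of a polynomial. Domination to sufficiently high order thus gives

$$\|u-r\|_{L^2(\bar\nu)}\le\sqrt2\,|\operatorname{Im}z|^{-1}\|(q-z)(u-r)\|_2 .$$

This bound involves only $\bar\mu$.

Put $v=S_{\tau'}E_{0,\tau'}u$. Both $u$ and $v$ are bounded by $|\operatorname{Im}z|^{-1}$, and $\|\nabla u\|_2\le|\operatorname{Im}z|^{-2}\|\nabla q\|_2$. By (5.10), $\|u-v\|_4\to0$ uniformly as $\tau'\to0$. Fix $\tau'$ so that $\|(q-z)(u-v)\|_2$ is small.

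Let $r$ be the projection of $v$ onto $\mathcal P_n$. Lemma 3.1, by duality, and (5.8) give

$$\|v-r\|_2\le C_z(1+\tau')^{-\theta n/2},\qquad\|v-r\|_4\le C_zC^n .$$

By interpolation, there is $a=a(L,\tau')>2$ such that $\|v-r\|_a\to0$ uniformly as $n\to\infty$. Hölder's inequality and (5.8), applied to $q$, make $\|(q-z)(v-r)\|_2$ small. Taking real parts of the resulting linear combination proves (5.9).

*Step 2: induction on depth.* We prove the theorem for all $k$-dominated measures. Affine layers cause no difficulty. Suppose $F=(\phi_i(G_i))_i$, and let a polynomial map $R_G$ approximate $G$ within $\delta\sqrt d$ for all measures dominated to sufficiently high order.

Each $G_i$ is $\Lambda^\Lambda$-Lipschitz. After rescaling, (5.9) provides $q_i,r_i$ with accuracy $\delta$. For $q=(q_i)$ and $k$ large enough,

$$\|G-q\|_{L^2(\bar\nu)}\le\|G-R_G\|_{L^2(\bar\nu)}+\sqrt2\,\|R_G-q\|_2\le C_\Lambda\delta\sqrt d .$$

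Hence $\|F-(r_i)_i\|_{L^2(\bar\nu)}\le C_\Lambda\delta\sqrt d$. Choose $\delta$ small. ∎

### 5.5 Proof of Theorem 3.5

Constants may now depend on $\beta_0$. We construct a nearly optimal dual potential whose gradient is approximated by networks at every point. Approximation only in $L^2(\mu)$ would say nothing about a $k$-match.

*Step 1: a nearly optimal potential.* Starting from $\psi_0=0$, define the Sinkhorn iterates

$$\varphi_n(x)=\log\int e^{\beta x\cdot y-\psi_n(y)}\mu(dy),\qquad\psi_{n+1}(y)=\log\int e^{\beta x\cdot y-\varphi_n(x)}\mu_0(dx).$$

The optimizer has the form $\pi_\beta=e^{\beta x\cdot y-\varphi^*(x)-\psi^*(y)}\mu_0\otimes\mu$, where $(\varphi^*,\psi^*)$ is a fixed point of this iteration [20]. All these potentials are convex. Their Hessians are $\beta^2$ times covariances of $L^{-1}$-strongly log-concave laws, so they are at most $\beta^2L$.

Let $\pi^{2n}$ and $\pi^{2n+1}$ be the measures of the same form built from $(\varphi_n,\psi_n)$ and $(\varphi_n,\psi_{n+1})$. The former has first marginal $\mu_0$, and the latter has second marginal $\mu$. The density $d\pi^{j+1}/d\pi^j$ depends only on the variable whose marginal was just corrected. Therefore

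$$H(\pi_\beta|\pi^j)=H(\pi_\beta|\pi^{j+1})+H(\pi^{j+1}|\pi^j).$$

Comparison of $\pi_\beta$ with the product coupling gives $H(\pi_\beta|\pi^0)\le\beta^2L^2d/2$. Thus $\sum_jH(\pi^{j+1}|\pi^j)\le Cd$.

By data processing and Talagrand's inequality $W_2^2\le2LH$ [1], the marginals of each $\pi^j$, $j\ge1$, are within $C\sqrt d$ of $\mu_0$ and $\mu$ in $W_2$. Their means, multiplied by $\beta$, are the averages of the gradients of the potentials. Consequently every potential above has gradient bounded by $C(\sqrt d+|\cdot|)$.

Given $n_0$, there is $1\le n\le n_0$ for which the second marginal $\mu^n$ of $\pi^{2n}$ satisfies $W_2^2(\mu^n,\mu)\le Cd/n_0$. For this $n$,

$$H(\pi_\beta|\pi^{2n+1})\le H(\pi_\beta|\pi^{2n})+H(\pi^{2n}|\pi_\beta)=\int(\psi_n-\psi^*)\,d(\mu-\mu^n)\le\frac{Cd}{\sqrt{n_0}} .$$

Writing out the left side gives

$$\int\varphi_n\,d\mu_0+\int\psi_{n+1}\,d\mu\le\beta\,\mathbb E_{\pi_\beta}X\cdot Y-I(\pi_\beta)+\frac{Cd}{\sqrt{n_0}}. \tag{5.11}$$

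*Step 2: approximation by networks.* Call a map $b$ *approximable* if, for every $\delta>0$, some network $F$ satisfies

$$\mathbb E_{\xi\sim\mathsf g_1}|F(x,\xi)-b(x)|^2\le\delta(d+|x|^2)\qquad\text{for all }x,$$

with size depending only on $(L,\beta_0,n_0,\delta)$. We show inductively that the gradients of the iterates up to $\psi_{n_0+1}$ are approximable.

Suppose $\nabla\psi_j$ is approximable. Then so is $\nabla\Psi$, where $\Psi=\psi_j+V$. The vector $\nabla\varphi_j(x)$ is $\beta$ times the mean of the invariant law of

$$dZ_t=(\beta x-\nabla\Psi(Z_t))\,dt+\sqrt2\,dB_t,\qquad Z_0=0.$$

Strong convexity and synchronous coupling give

$$\mathbb E|Z_t|^2\le C(d+|x|^2),\qquad|\beta\mathbb EZ_t-\nabla\varphi_j(x)|^2\le Ce^{-2t/L}(d+|x|^2).$$

Run the Euler scheme with step $\tau$. At each step, replace $\nabla\Psi$ by an approximating network of accuracy $\delta'$, with fresh noise. Since $\nabla\Psi$ is $C$-Lipschitz, Gronwall's lemma bounds the mean square error at time $t$ by $C_t(\tau+\delta')(d+|x|^2)$.

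Multiply the average of $M$ independent runs by $\beta$. This approximates $\nabla\varphi_j(x)$ with mean square error at most

$$\big(Ce^{-2t/L}+C/M+C_t(\tau+\delta')\big)(d+|x|^2).$$

Choose $t$ and $M$ large, and then $\tau$ and $\delta'$ small. The computation uses boundedly many copies of networks of bounded size, so it is itself such a network. The same argument, with $U$ in place of $V$, passes from $\varphi_j$ to $\psi_{j+1}$.

*Step 3: comparison.* Let $\nu$ be the second marginal of $\pi$, and put $\psi=\psi_{n+1}$. Write

$$\psi(y)-\psi(0)=\int_0^1y\cdot\nabla\psi(ty)\,dt.$$

For each $t$, replace $\nabla\psi(ty)$ by $F(ty,\xi)$ from Step 2, and then by the polynomial of Theorem 3.4 with accuracy $\delta$. Under either $\mu$ or $\nu$, this changes the expectation by at most $C\sqrt\delta\,d$. The two polynomial expectations differ by at most $Cd^{-3}$, by Definition 2.2. Hence

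$$\Big|\int\psi\,d(\nu-\mu)\Big|\le C\sqrt\delta\,d+Cd^{-3}.$$

The function $e^{\beta x\cdot y-\varphi_n(x)-\psi(y)}$ has integral one against $\mu_0\otimes\nu$. The entropy inequality therefore gives

$$\beta\,\mathbb E_\pi X\cdot Y-I(\pi)\le\int\varphi_n\,d\mu_0+\int\psi\,d\nu .$$

Combine this with (5.11). The products $\mathbb EX\cdot\mathbb EY$ under $\pi$ and $\pi_\beta$ differ by $O(d^{-3})$. Choosing $n_0$ large and then $\delta$ small proves the theorem. ∎

### 5.6 Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

The logarithmic Sobolev inequality for the Gaussian, with $\mathcal I(\mu)\le Ld$, gives

$$H(\mu|\mathcal N(x,I))\le C(d+|x|^2). \tag{5.12}$$

Independent endpoints joined by a Brownian bridge thus give $H^*\le Cd$. Theorem 4.2 is therefore trivial for bounded $p$. Since $H^*_\lambda$ increases with $\lambda$, we may take $\lambda=d^p$ with $C\le p\le\sqrt d$ in both theorems.

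*Step 1: reduction to a $k$-match.* We have $\gamma_K(Q_1^\lambda,\mu)^2\le Cd^{1-p}$. Hence Proposition 2.3 applies with $k=\lfloor(p-2)/(2A_1)\rfloor$.

Keep a path of $Q^\lambda$ with probability $w(X_1)$. Otherwise replace it by a Brownian bridge from the same $X_0$ to an independent sample of $\mu$. The new law $Q$ starts from $\mu_0$, and $Q_1$ is a $k$-match of $\mu$.

Let $\eta(x)$ be the replacement probability given $X_0=x$. Its mean is $\eta\le d^{-14}$. The relative entropy of a two-component mixture is at most the weighted average of the component entropies. It is at least that average minus the binary entropy $h_2$ of the weights. Applying both bounds conditionally on $X_0$, together with (5.12), gives

$$H(Q|P)\le H(Q^\lambda|P)+h_2(\eta)+C\,\mathbb E[\eta(X_0)(d+|X_0|^2)].$$

The last term is at most $Cd\sqrt\eta$, since $\mathbb E|X_0|^4\le Cd^2$. The congestion cost changes by at most $c\eta$. Hence

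$$J(Q)\le H^*_\lambda+1/d. \tag{5.13}$$

*Step 2: replacing the endpoints.* Let $\pi$ be the endpoint law of $Q$. Suppose $\tilde\pi$ couples $\mu_0$ and $\mu$, has Poincaré constant at most $\Lambda\ge1$, and satisfies $|\operatorname{cov}(\tilde\pi)-\operatorname{cov}(\pi)|\le\delta$. We claim that

$$H^*\le J(Q)+h(Q_1)-h(\mu)+I(\tilde\pi)-I(\pi)+C\delta+C(1+\Lambda c)/d. \tag{5.14}$$

Write $X_t=(1-t)X_0+tX_1+X_t^\circ$. Let $P^\circ$ be the law of the standard Brownian bridge and $P_{01}$ the endpoint law of $P$. Then

$$H(Q|P)=H(\pi|P_{01})+\mathbb E\,H\big(\mathcal L(X^\circ|X_0,X_1)\,|\,P^\circ\big),$$

$$H(\pi|P_{01})=I(\pi)-h(Q_1)+\tfrac12\mathbb E|X_1-X_0|^2+\tfrac d2\log(2\pi). \tag{5.15}$$

Put $\xi_i=X_i-\mathbb EX_i$ and $\Gamma_{ij}=\mathbb E\,\xi_i\cdot\xi_j$ for $i,j\in\{0,1\}$. For a point source, omit the index $0$.

We first check that $\Gamma\succeq(d/C)I$. If $vd=\mathbb E|X_1-\mathbb E[X_1|X_0]|^2$, the Gaussian maximum entropy bound gives $\frac d2(v-1-\log v)\le H(Q|P)\le Cd$. Thus $v\ge1/C$, which settles the case of a point source. Under (C), the Cramér–Rao inequality gives $\Gamma_{00}\ge d/L$. The bound then follows from $\det\Gamma\ge\Gamma_{00}vd$ and $\operatorname{tr}\Gamma\le Cd$.

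Now regress with scalar coefficients:

$$X_t^\circ=b_t+\sum_ia_t^i\xi_i+G_t,\qquad\mathbb EG_t=0,\qquad\mathbb E\,G_t\cdot\xi_i=0 .$$

By the Cameron–Martin formula, shifting a law with mean path $m$ by $-f$ changes its entropy relative to $P^\circ$ by $\int_0^1(\frac12|\dot f|^2-\dot m\cdot\dot f)\,dt$. The path $b+\sum_ia^i\xi_i$ is an orthogonal projection of $\mathbb E[X^\circ|X_0,X_1]$ for the mean square Cameron–Martin norm. Using also convexity of entropy, we obtain

$$H(Q|P)\ge H(\pi|P_{01})+H(\mathcal L(G)|P^\circ)+\frac12\int_0^1\dot a_t\cdot\Gamma\dot a_t\,dt. \tag{5.16}$$

In particular, $\int_0^1|\dot a_t|^2dt\le C$.

Let $\tilde G$ be a centred Gaussian process with independent coordinates, each of covariance $d^{-1}\mathbb E\,G_s\cdot G_t$. On a finite set of times in $(0,1)$, its log-density relative to $P^\circ$ is affine in the scalar products of the path values. This log-density has the same expectation under $G$ and $\tilde G$. So the relative entropy of $\tilde G$ is no larger than that of $G$ on every such set. Passing to a dense set of times shows that $\tilde G$ has a continuous version and

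$$H(\mathcal L(\tilde G)|P^\circ)\le H(\mathcal L(G)|P^\circ).$$

Take $(\tilde X_0,\tilde X_1)\sim\tilde\pi$ independent of $\tilde G$, with centred versions $\tilde\xi_i$ and Gram matrix $\tilde\Gamma$. Let $\tilde Q$ be the law of

$$\tilde X_t=(1-t)\tilde X_0+t\tilde X_1+\sum_ia_t^i\tilde\xi_i+\tilde G_t .$$

This law is feasible. It satisfies (5.16) with equality, with $\tilde\pi,\tilde G,\tilde\Gamma$ in place of $\pi,G,\Gamma$. Since $|\tilde\Gamma-\Gamma|\le C(\delta+d^{-3})$, formula (5.15) gives the kinetic part of (5.14).

For congestion, orthogonality of the regression gives

$$|\operatorname{Var}\tilde X_t-\operatorname{Var}X_t|\le C(\delta+d^{-3}).$$

The bound $H(Q|P)\le Cd$ implies $\mathbb E|G_t|^2\le\operatorname{Var}X_t\le Cd$. Thus $\tilde X_t$ has variance at most $Cd$ and Poincaré constant at most $C\Lambda$. For an independent copy $\tilde X_t'$, it follows that $\operatorname{Var}(|\tilde X_t-\tilde X_t'|^2)\le C\Lambda d$. Taylor's formula and Jensen's inequality give, respectively,

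$$\mathcal R[\tilde Q_t]\le\tfrac12e^{-2\alpha'\operatorname{Var}\tilde X_t}+C\Lambda/d,\qquad\mathcal R[Q_t]\ge\tfrac12e^{-2\alpha'\operatorname{Var}X_t}.$$

Since $c\alpha'\le L^2$, this proves (5.14).

*Step 3: Theorem 4.2.* Take $\tilde\pi=\delta_0\otimes\mu$, $\Lambda=L$ and $\delta=0$. Both mutual informations vanish. Combine (5.13), (5.14) and Proposition 3.3.

*Step 4: Theorem 4.1.* Assume $\operatorname{cov}(\pi)\ge0$; otherwise use negative $\beta$. Let $0<\varepsilon\le1$ and $\beta_0=1/\varepsilon$.

The function $\beta\mapsto\operatorname{cov}(\pi_\beta)$ vanishes at zero. It is continuous, by uniqueness of the maximizer and compactness of the set of couplings. If possible, choose $\beta\in[0,\beta_0]$ with $\operatorname{cov}(\pi_\beta)=\operatorname{cov}(\pi)$. Otherwise take $\beta=\beta_0$, in which case $\operatorname{cov}(\pi_\beta)<\operatorname{cov}(\pi)$.

For $p$ large enough in terms of $(L,\varepsilon)$, Theorem 3.5 gives

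$$\beta\big(\operatorname{cov}(\pi)-\operatorname{cov}(\pi_\beta)\big)+I(\pi_\beta)\le I(\pi)+\varepsilon d .$$

By (5.15) and the second-moment bound on $Q_1$, we have $I(\pi)\le Cd$. In either case, therefore,

$$I(\pi_\beta)-I(\pi)\le\varepsilon d,\qquad|\operatorname{cov}(\pi_\beta)-\operatorname{cov}(\pi)|\le C\varepsilon d.$$

Under $\pi_\beta$, the law of $X$ and the conditional laws of $Y$ have Poincaré constant at most $L$. Moreover,

$$\nabla_x\mathbb E[f|X=x]=\mathbb E[\nabla_xf|X=x]+\beta\operatorname{Cov}(f,Y|X=x).$$

The law of total variance shows that $\pi_\beta$ has Poincaré constant at most $C(1+\beta_0^2)$. Applying (5.13), (5.14) and Proposition 3.3 with $\tilde\pi=\pi_\beta$ yields

$$H^*-H^*_\lambda\le Cd/k^2+C\varepsilon d+C\varepsilon^{-2}.$$

Take $p$ and $d_0$ large, and rename $\varepsilon$. ∎

*Proof of Corollary 4.3.* Let $J_\lambda(Q)<\infty$ and put $Q^{(t)}=(1-t)Q^\lambda+tQ$. The kernel terms are convex, and

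$$H(Q^{(t)}|P)\le(1-t)H(Q^\lambda|P)+tH(Q|P)-tH(Q|Q^{(t)}).$$

Minimality of $Q^\lambda$ gives $H(Q|Q^{(t)})\le J_\lambda(Q)-H^*_\lambda$. By lower semicontinuity as $t\downarrow0$, the same bound holds for $H(Q|Q^\lambda)$. Apply this to $Q^*$ and to $Q$, and use Pinsker's inequality.

Finally, $\gamma_K\le\sqrt2$. Replacing $\mu$ by its empirical law $\hat\mu_N$ therefore changes $J_\lambda$ by at most $2\sqrt2\,\lambda\gamma_K(\hat\mu_N,\mu)$. The mean of this quantity is at most $3\lambda/\sqrt N$. ∎

### 5.7 Proof of Theorem 4.4

Write $\mathsf g=\mathcal N(0,1)$ and $r=\lfloor d/2\rfloor$. Choose an even integer $n\in[5p+15,5p+17]$. For a law $a$ on $\mathbb R$ and an orthogonal matrix $O$, let $a_O$ be the image under $O$ of $a^{\otimes r}\otimes\mathsf g^{\otimes(d-r)}$.

*Step 1: a rotation hides the difference.* Suppose two laws satisfy $a-b=f\mathsf g$, where $\|f\|_{L^2(\mathsf g)}\le1$ and $f\perp\mathcal P_{n-1}$. Let $O$ be Haar distributed. Replace the $r$ factors $a$ by $b$ one at a time.

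For one replacement, condition on the other $r-1$ of the first $r$ columns of $O$. The remaining column $u$ is uniform on the unit sphere of their orthogonal complement, which has dimension at least $d/2$. The difference of the two measures is $f_u\varpi$, where $f_u(x)=f(u\cdot x)$. The probability measure $\varpi$ is standard Gaussian on that complement and does not depend on $u$.

Let $(v_l)$ be an orthonormal basis of the reproducing kernel space. Then $\sum_l\|v_l\|_{L^2(\varpi)}^2=\int K(x,x)\,d\varpi\le1$. The expected squared MMD for this replacement is thus

$$\sum_l\mathbb E\langle v_l,f_u\rangle_{L^2(\varpi)}^2\le\|\mathbb E\,f_u\otimes f_u\|_{\rm op}\le\big(\mathbb E\langle f_u,f_{u'}\rangle_{L^2(\varpi)}^2\big)^{1/2},$$

where $u'$ is an independent copy of $u$. Hermite expansion gives $|\langle f_u,f_{u'}\rangle|\le|u\cdot u'|^n$, and $\mathbb E|u\cdot u'|^{2n}\le(4n/d)^n$.

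Hence some $O$ satisfies $\gamma_K(a_O,b_O)\le d(4n/d)^{n/4}$. For large $d$ we have $4n/d\le d^{-2/5}$, so $\lambda\gamma_K(a_O,b_O)^2\le1/d$. Take $a_O$ as the target and use the bridge to $b_O$ as a competitor. This gives

$$H^*=rH(a|\mathsf g),\qquad H^*_\lambda\le rH(b|\mathsf g)+1/d. \tag{5.17}$$

*Step 2: a bounded oscillation.* Let $\zeta$ have density proportional to $\zeta^ne^{-\zeta^2/8}$, and put

$$\chi(x)=e^{x^2/2}\,\mathbb E\cos(\zeta x).$$

The function $\chi e^{-x^2/2}$ is a multiple of the $n$-th derivative of $e^{-2x^2}$. Hence $\chi\perp\mathcal P_{n-1}$ in $L^2(\mathsf g)$.

Write $\chi=ye^{-x^2/2}$ and $\omega^2=4n+2$. The Hermite equation gives

$$y''=-(\omega^2-4x^2)y,\qqu\ \ y(0)=1,\quad y'(0)=0.$$

For $F=y^2+(y')^2/\omega^2$ we have $F'=8x^2yy'/\omega^2\le4x^2F/\omega$. Thus $F\le e^{2x^2/3}$ on $[0,\omega/2]$. Beyond $\omega/2$, the function $yy'$ is nondecreasing and tends to zero, so $F$ is nonincreasing. By symmetry, $F\le e^{2x^2/3}$ everywhere. Consequently

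$$|\chi|\le1,\qquad|\chi'|\le C\sqrt n,\qquad|\chi''|\le Cn .$$

Variation of constants gives $y(x)=\cos\omega x+O(1/\omega)$ on $[0,1]$. Hence also $\|\chi\|_{L^2(\mathsf g)}\ge1/C$.

*Step 3: part (i).* Take $b=\mathsf g$ and $a=(1+t\chi)\mathsf g$, with $t=1/(Cn)$ and $C$ large. The negative log-density of $a$ has second derivative in $[1/2,2]$, and $H(a|\mathsf g)\ge t^2/C$. Now use (5.17).

*Step 4: part (ii).* Take

$$a=\tfrac12\mathcal N(\tfrac12,1)+\tfrac12\mathcal N(-\tfrac12,1)=e^{-1/8}\cosh(x/2)\,\mathsf g.$$

This is the convolution of $\mathcal N(0,\frac12)$ with the density proportional to $e^{-x^2}\cosh x$. The potentials of this density and of $a$ have second derivatives in $[3/4,2]$. Thus $a_O$ is smoothed with $L=2$.

The Fourier transform of $(\log\cosh(x/2))''$ is $\pi\zeta/\sinh(\pi\zeta)$. Two integrations by parts give

$$\varkappa:=-\int\chi(x)\log\cosh(x/2)\,d\mathsf g=\frac1{\sqrt{2\pi}}\,\mathbb E\frac{\pi}{\zeta\sinh(\pi\zeta)}.$$

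The integrand on the right is positive, and $\mathbb E\zeta^2=4(n+1)$. Hence $\varkappa\ge e^{-C\sqrt n}$. Also $\varkappa\le1/8$, since $|\chi|\le1$.

Set $t=\varkappa/4$ and $b=a+t\chi\mathsf g$. This is a probability measure with $H(b|a)\le2t^2$. Therefore

$$H(b|\mathsf g)=H(a|\mathsf g)-t\varkappa+H(b|a)\le H(a|\mathsf g)-\varkappa^2/8 .$$

Together with (5.17), this proves (ii). ∎

## 6 Conclusion

For the classes considered here, the Gaussian MMD relaxation of mean-field planning needs only a polynomial penalty and polynomially many target samples to reach a fixed error per coordinate. For a point source, the bandwidth scaling used in [19] attains the best rates available to any normalized kernel chosen independently of the target.

Two questions remain for diffuse initial laws. One is whether Theorem 4.1 holds for all smooth strongly log-concave pairs, and the other is whether its rate is again $p^{-2}$. Both would follow from corresponding improvements of Theorem 3.5.
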